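# One noiseless feedback symbol gives pre-log two in Gaussian broadcast with fully anti-correlated noises

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wigger and Gastpar showed that the two-user scalar Gaussian broadcast channel with noiseless feedback has a pre-log of two when the noises are fully anti-correlated. This note gives a short proof. After one channel use, the receivers hold two integers whose difference equals the difference of their messages. A single common message, sent with an ordinary point-to-point code, then tells each receiver its own message. Only one output symbol is fed back, and there is no recursion to analyze. Under the same assumptions, a variant of the argument lets both users approach their single-user capacities simultaneously at every positive power.

## I. INTRODUCTION

Without feedback, the sum-rate capacity of the scalar Gaussian broadcast channel grows like $\frac12\log P$ in the power $P$. Wigger and Gastpar [1] discovered that noiseless feedback doubles this growth, the "pre-log," if the two noises are fully anti-correlated. They used the Ozarow–Leung version [2] of the Schalkwijk–Kailath scheme [3]. Their proof follows the correlation between the receivers' estimation errors to a fixed point and then studies the asymptotics of a root of a cubic.

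Two further approaches have appeared since. Ardestanizadeh, Minero, and Franceschetti [4] used a Riccati equation to obtain a pre-log of $K$ for $K$ receivers and a particular rank-one noise covariance. The simplest earlier proof known to us is the successive noise cancellation of Gastpar, Lapidoth, Steinberg, and Wigger [5, Sec. II-C2]. There, two symbols are sent along zero-forcing directions, and past noise samples are retransmitted throughout a block. Each receiver forms a geometrically weighted sum of its outputs, outer Gaussian codes are used on the resulting channels, and the length of the inner block tends to infinity. This achieves $R_k<\frac12\log_2(P/\sigma_k^2)$, where $\sigma_k^2$ is the noise variance at Receiver $k$.

All three schemes are linear and use the feedback throughout the transmission. The proof in this note replaces the iteration by a single identity. With fully anti-correlated noises, a weighted sum of the two outputs is free of noise, so the transmitter can set it exactly. It sets this sum to the difference $M_1-M_2$ of the messages. By rounding their scaled outputs, the receivers then obtain integers $K_1$ and $K_2$ with
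$$K_1-M_1=K_2-M_2 .$$
The transmitter learns this common value from the feedback and broadcasts it modulo the number of messages. Each receiver subtracts it from its own integer. Thus one common message of rate $R$ delivers two private messages of rate $R$.

The ingredients have precedents. Dueck [6] used feedback to send one piece of information that helps both receivers. Serving two receivers with one modular sum is the basic step of network coding [7]. Letting each receiver search only that part of a codebook which agrees with its side information, as we do in Appendix A, is due to work on broadcasting with receiver side information [8], [9]. Very fine quantization during a vanishing fraction of the time is the "flash helping" of [10]. Correlated noises are exploited for conferencing decoders in [11] and, through modulo quantization, for relay channels in [12]. Our contribution is to create the receivers' side information in a single channel use.

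An extension gives the capacity region for fully anti-correlated noises and noiseless feedback at every power. It is the rectangle bounded by the single-user capacities. In [5], the gap to this bound was shown to vanish as $P\to\infty$; we have not found the finite-power statement in the literature. We also treat the interference channel with unit gains.

## II. THE MODEL

We use the setting of [1]. At time $t$, Receiver $k$ observes
$$Y_{k,t}=X_t+Z_{k,t},\qquad k\in\{1,2\}. \tag{1}$$
The pairs $(Z_{1,t},Z_{2,t})$ are iid and jointly Gaussian, with zero means, variances $\sigma_1^2,\sigma_2^2>0$, and correlation coefficient $\rho_z$. When $\rho_z=-1$, with probability one,
$$\frac{Z_{1,t}}{\sigma_1}+\frac{Z_{2,t}}{\sigma_2}=0. \tag{2}$$

For block-length $n$, message $M_k$ is uniform on $\{1,\dots,\lfloor 2^{nR_k}\rfloor\}$. The messages are independent of each other and of the noises. The input $X_t$ is a function of both messages and of all outputs before time $t$, subject to
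$$\sum_{t=1}^n \mathsf E[X_t^2]\le nP. \tag{3}$$
Receiver $k$ guesses $M_k$ from $\mathbf Y_k^n=(Y_{k,1},\dots,Y_{k,n})$. The pair $(R_1,R_2)$ is achievable if the probability that either guess is wrong can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable pairs, and the sum-rate capacity $C(P)$ is the supremum of $R_1+R_2$ over this set. We write
$$C_k(P)=\frac12\log_2\Big(1+\frac{P}{\sigma_k^2}\Big).$$

## III. THE MAIN RESULT

*Definition 1:* The pre-log is
$$\kappa=\varlimsup_{P\to\infty}\frac{C(P)}{\frac12\log_2(1+P)} .$$

The only coding result we quote is Shannon's theorem for the point-to-point Gaussian channel without feedback.

*Lemma 1 (Shannon; see [13, Thm. 9.1.1]):* Let $P,\sigma>0$ and $0<R<\frac12\log_2(1+P/\sigma^2)$. There are codes with $\lfloor 2^{nR}\rfloor$ codewords of length $n-1$, each of energy at most $(n-1)P$, whose maximal error probability $\lambda_n$ on the AWGN channel of noise variance $\sigma^2$ tends to zero as $n\to\infty$.

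The length may be taken as $n-1$ rather than $n$ because the bound on $R$ is strict.

*Theorem 1:* Let $\rho_z=-1$ and $\sigma_1,\sigma_2>0$. With noiseless causal feedback, for every $P>0$,
$$2\min\{C_1(P),C_2(P)\}\le C(P)\le C_1(P)+C_2(P). \tag{4}$$
In particular, the pre-log is two.

The last assertion is the main theorem of [1]. It follows from (4) because $C_k(P)\big/\frac12\log_2(1+P)\to1$ for both $k$.

The converse is the usual single-user bound. For any $\rho_z$, the noise $Z_{k,t}$ is independent of $(M_k,\mathbf Y_k^{t-1},X_t)$. Hence
$$
\begin{aligned}
I(M_k;\mathbf Y_k^n)&\le\sum_{t=1}^n\Big(h(Y_{k,t})-h(Y_{k,t}\mid M_k,\mathbf Y_k^{t-1},X_t)\Big)\\
&\le\sum_{t=1}^n\frac12\log_2\Big(1+\frac{\mathsf E[X_t^2]}{\sigma_k^2}\Big)\le nC_k(P),
\end{aligned}\tag{5}
$$
by the Gaussian entropy bound, concavity, and (3). Fano's inequality gives $R_k\le C_k(P)$.

The achievability is proved in Section V, which does not depend on Section IV.

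## IV. SOME EXTENSIONS

### A. Limited Feedback

The broadcast schemes in this note use the feedback only to learn $Y_{1,1}$. Theorem 1, and Theorem 2 below, therefore remain true if this one symbol is all that is fed back.

That symbol is resolved to a precision exponentially fine in $n$. The argument thus needs exact correlation and noiseless feedback, and unlike the scheme of [5] it gives nothing for nearly anti-correlated noises. The pre-log itself drops to one for any fixed $|\rho_z|<1$, or when the feedback is corrupted by independent Gaussian noises of fixed positive variances [5, Cor. 2 and Thm. 5].

### B. The Capacity Region

For $\sigma_1=\sigma_2$, the two bounds in (4) coincide. For unequal variances, replacing the modular reduction by a codebook indexed by all the integers closes the gap.

*Theorem 2:* Suppose that $\rho_z=-1$, or that $\rho_z=1$ and $\sigma_1\ne\sigma_2$. With noiseless causal feedback, for every $P>0$, the capacity region is $[0,C_1(P)]\times[0,C_2(P)]$.

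The converse is (5). The achievability is proved in Appendix A without Lemma 1.

### C. Interference Channel

Now let the outputs be $Y_{k,t}=X_{1,t}+X_{2,t}+Z_{k,t}$, with the noises of Section II. Transmitter $k$ knows only $M_k$ and the past outputs of Receiver $k$, and each transmitter obeys (3).

*Theorem 3:* For this unit-gain interference channel with $\rho_z=-1$ and noiseless feedback, for every $P>0$, the capacity region is $[0,C_1(4P)]\times[0,C_2(4P)]$.

In particular the pre-log is two, which is Theorem 2 of [1]. The proof is in Appendix B.

## V. ENCODING SCHEME AND ANALYSIS

Fix $0<R<\min\{C_1(P),C_2(P)\}$, and let both messages range over $\{1,\dots,N\}$, where $N=\lfloor 2^{nR}\rfloor$. Take the code of Lemma 1 for $\sigma=\max\{\sigma_1,\sigma_2\}$ and label its codewords by the residues modulo $N$. Put
$$L=\frac{N}{\sqrt P\,(1/\sigma_1+1/\sigma_2)} .$$

In the first channel use, the transmitter sends
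$$X_1=\sqrt P\;\frac{M_1-M_2}{N}, \tag{6}$$
and the receivers form the integers
$$K_1=\Big\lfloor \frac{L\,Y_{1,1}}{\sigma_1}\Big\rfloor,\qquad K_2=\Big\lfloor -\frac{L\,Y_{2,1}}{\sigma_2}\Big\rfloor. \tag{7}$$

From the feedback, the transmitter computes $J=K_1-M_1$. In the remaining $n-1$ channel uses it sends the codeword labeled $J \bmod N$.

Receiver $k$ decodes this label as $\hat J_k$. It then outputs the element of $\{1,\dots,N\}$ that is congruent to $K_k-\hat J_k$ modulo $N$.

### A. Analysis

Since $X_1^2\le P$ and every codeword has energy at most $(n-1)P$, the power constraint holds.

By (1), (2), and (6),
$$\frac{L\,Y_{1,1}}{\sigma_1}-\Big(-\frac{L\,Y_{2,1}}{\sigma_2}\Big)=L\Big(\frac1{\sigma_1}+\frac1{\sigma_2}\Big)X_1=M_1-M_2 .$$
If two real numbers differ by an integer, their floors differ by the same integer. Thus $K_1-K_2=M_1-M_2$, that is,
$$J=K_1-M_1=K_2-M_2. \tag{8}$$
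So each receiver finds its own message whenever it decodes the label correctly.

The label is independent of the noises at times $2,\dots,n$. By Lemma 1, each receiver decodes it wrongly with probability at most $\lambda_n$. (A receiver with $\sigma_k<\sigma$ first adds independent Gaussian noise to raise its noise variance to $\sigma^2$. Fixing the added noise at a value no worse than average makes its decoder deterministic.)

The overall error probability is therefore at most $2\lambda_n\to0$, and $(R,R)$ is achievable. This proves the lower bound in (4) and completes the proof of Theorem 1. ∎

## APPENDIX

### A. Proof of Theorem 2

Fix $0\le R_k<C_k(P)$ for $k\in\{1,2\}$. Let $N_k=\lfloor 2^{nR_k}\rfloor$ and $N=\max\{N_1,N_2\}$. Under either hypothesis, $Z_{1,t}/\sigma_1=\rho_zZ_{2,t}/\sigma_2$ with probability one, and $\beta=1/\sigma_1-\rho_z/\sigma_2$ is nonzero. Send $X_1$ as in (6) and set
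$$L=\frac{N}{\beta\sqrt P},\qquad K_1=\Big\lfloor \frac{L\,Y_{1,1}}{\sigma_1}\Big\rfloor,\qquad K_2=\Big\lfloor \frac{\rho_zL\,Y_{2,1}}{\sigma_2}\Big\rfloor .$$
The arguments of the two floors differ by $L\beta X_1=M_1-M_2$, so (8) holds again for $J=K_1-M_1$. Receiver $k$ therefore knows that $J$ is one of the $N_k$ integers $K_k-m$, $1\le m\le N_k$.

Choose $0<P'<P$ and numbers $\gamma_k$ with $R_k<\gamma_k<C_k(P')$. Draw codewords $\mathbf x(j)\in\mathbb R^{n-1}$, one for each $j\in\mathbb Z$, with iid $\mathcal N(0,P')$ entries. At times $2,\dots,n$ the transmitter sends $\mathbf x(J)$.

Let $p_k(\mathbf y\mid\mathbf x)$ be the transition density for $n-1$ uses of the channel to Receiver $k$, and let $q_k(\mathbf y)=\mathsf E[p_k(\mathbf y\mid\mathbf x(0))]$. Given its last $n-1$ outputs $\mathbf y$, Receiver $k$ outputs the $m\in\{1,\dots,N_k\}$ for which
$$p_k\big(\mathbf y\mid \mathbf x(K_k-m)\big)>2^{n\gamma_k}q_k(\mathbf y), \tag{9}$$
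provided that there is exactly one. Otherwise it outputs $1$.

Condition on the messages and the time-1 noises. This fixes $J$, $K_1$, and $K_2$ without changing the law of the codebook or of the later noises.

For $m=M_k$, the logarithm of $p_k/q_k$ is a sum of $n-1$ iid terms of mean $C_k(P')>\gamma_k$. By the law of large numbers, (9) fails with a probability that tends to zero and does not depend on the conditioning.

For $m\ne M_k$, the codeword $\mathbf x(K_k-m)$ is independent of $\mathbf y$, so $p_k/q_k$ has mean one. By Markov's inequality, (9) holds with probability at most $2^{-n\gamma_k}$. Since $N_k2^{-n\gamma_k}\to0$, the union bound shows that the error probability $\epsilon_n$, averaged over codebooks, tends to zero.

Finally, the codebook average of $\mathsf E\|\mathbf x(J)\|^2$ is $(n-1)P'$. By Markov's inequality, the codebooks with $\mathsf E\|\mathbf x(J)\|^2\le(n-1)P$ have probability at least $1-P'/P$. They all satisfy (3), and one of them has error probability at most $\epsilon_n/(1-P'/P)$, which tends to zero. ∎

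### B. Proof of Theorem 3

The sum $X_t=X_{1,t}+X_{2,t}$ satisfies (3) with $4P$ in place of $P$, so the converse follows from (5).

For the achievability, take the broadcast scheme of Appendix A with power $4P$. At time 1 the transmitters send
$$X_{1,1}=\sqrt P\,\frac{2M_1-N}{N},\qquad X_{2,1}=-\sqrt P\,\frac{2M_2-N}{N}.$$
Each input has magnitude at most $\sqrt P$, and their sum is the input (6) for power $4P$.

Transmitter $k$ obtains $K_k$ from its own feedback link, so by (8) both transmitters know $J$. Each then sends $\frac12\mathbf x(J)$, whose expected energy is at most $(n-1)P$. The receivers observe exactly the outputs of the broadcast scheme, and hence every pair with $R_k<C_k(4P)$ is achievable. ∎
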